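# On Validating Angular Power Spectral Models from a Single Non-Gaussian Sky When Source Correlations Decay Faster than $r^{-2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of the stochastic gravitational-wave background (SGWB) predict an ensemble angular power spectrum, but only one sky is observed and its law is unknown. Here the sky is the line-of-sight projection of a random source field whose connected correlation functions, of every order, obey a hierarchical bound with decay $r^{-\beta}$. The sources are either smooth or absent from a sufficiently large foreground ball, and the covariance of the data obeys an explicit lower bound. For $\beta>2$, it is proved that every quadratic statistic that is asymptotically normal for a Gaussian sky has the same limit for the true sky. For $\beta>5/2$ and a growing foreground radius, the Gaussian-sky approximation holds for all quadratic statistics, even with a fixed number of multipoles. The first result yields a goodness-of-fit test for regular parametric models that is distribution-free as the number of observed modes grows. It uses one map, admits shot noise, and allows a singular Fisher matrix. The exponent 2 is sharp.

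## I. Introduction

The astrophysical SGWB traces the galaxies that host its sources. Theory therefore specifies its angular power spectrum $A_\ell=\mathbb E a_{\ell m}^2$ as an average over universes [4]. Comparing this prediction with data requires knowing how far the spectrum of one sky may stray from it. This cosmic variance is usually computed by taking the coefficients $a_{\ell m}$ to be Gaussian, although the distribution of galaxies is far from Gaussian.

Zhang et al. [1] and Algeri et al. [2] adapted Khmaladze's K2 transform [3] to test spectral models without distributional assumptions. The SGWB analysis in [1] holds the sky fixed and obtains replicates by dividing the run into time segments, so it tests the realized spectrum. Its final section leaves two problems open. One is to let the coefficients be random. The other is to account for shot noise, whose removal [5] uses up the segments needed as replicates. Subsequent work avoids inverting the Fisher matrix but adopts a Gaussian likelihood for the spectrum [6].

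The first problem has a basic obstruction: the coefficients of an isotropic sky are independent only when it is Gaussian [7]. Marinucci and Peccati [8] showed that the sample spectrum of a non-Gaussian sky need not even be consistent at high multipoles, and described its asymptotic theory as largely open. Recent rigorous work concerns particular families of fields constructed on the sphere [9]. The closest precedents for the present work come from weak lensing. Scoccimarro, Zaldarriaga and Hui [10] found that projection reduces the non-Gaussian part of the covariance of the spectrum. Hall and Taylor [11] computed the leading correction to its likelihood for weakly non-Gaussian fields.

This paper turns the projection effect into a limit theorem for the full law of quadratic statistics, with no perturbative assumption, and finds the threshold at which it fails. The threshold has a simple explanation. Multipoles of order $L$ contain about $L^2$ modes, so Gaussian cosmic variance gives relative precision $1/L$. These modes are generated within about $L$ clustering lengths of the observer. If correlations decay as $r^{-\beta}$ with $\beta<3$, the small-scale power averaged over that region can fluctuate by $L^{-\beta/2}$. The two effects cross at $\beta=2$. In particular, the theorem does not need the integrable cumulants of classical spectral analysis [13], which would require $\beta>3$.

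The proof uses the cumulant formula of Leonov and Shiryaev [14]. Its diagrams are bounded by operator norms, in the spirit of Mingo and Speicher [15]. Invariance principles for polynomials in independent variables go back to Rotar' [16]. The main new ingredient is a bound on the cumulant tensors of a projected sky that is uniform in the number of multipoles.

Sec. II specifies the model. Sec. III states the limit theorem, the test, and the sharpness result. Sec. IV verifies the assumptions for standard source models, and Sec. V discusses limitations. The theorems are proved in Appendices A–D.

## II. A Random-Sky Model for the SGWB

Lengths are measured in a fixed unit, such as the clustering length. Let $\delta$ be the luminosity of the sources minus its mean, viewed as a random signed measure on $\mathbb R^3$. For an observer at the origin, the real spherical harmonic coefficients are

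$$a_{\ell m}=\int \frac{B(|x|)}{|x|^2}\,Y_{\ell m}(x/|x|)\,\delta(dx),\qquad 1\le \ell_0\le \ell\le L. \tag{1}$$

The astrophysical kernel $B$ is measurable, satisfies $|B|\le1$, and vanishes outside a bounded interval $[r_*,R]$. Taking $r_*>0$ represents the removal of a resolved foreground. When $\delta$ has a density, Eq. (1) expands the sky $\int B(r)\delta(r\hat\Omega)\,dr$, which has the form of the model tested in [1]. Put

$$\lambda_\ell=\ell+r_*,\qquad \lambda=\lambda_{\ell_0},$$

and let $\Lambda$ be the diagonal matrix with entry $\lambda_\ell$ at index $(\ell,m)$.

The data are

$$X=\Gamma a+n,\qquad n\sim\mathcal N(0,\Xi)\text{ independent of }a, \tag{2}$$

with covariance $V$. The matrices $\Gamma$ and $\Xi$ are known and may be singular. For the dirty map, both equal the Fisher matrix. As in [1], the expansion is truncated at $L$. Multipoles below $\ell_0$ are taken to have been projected out, which only changes $\Gamma$ and $\Xi$.

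Three conditions are used, with a constant $c_0>0$.

**(C1) Sources.** Either the sources are *smooth*, meaning that $\delta=\psi*\xi$ with $\psi(x)=e^{-|x|}/(4\pi|x|)$, so that $\xi=(1-\Delta)\delta$; or $r_*\ge c_0L$, in which case point sources are allowed and $\xi=\delta$.

For the second condition, let $\varrho_\beta$ be the measure $(1+|z|)^{-\beta}dz$ on $\mathbb R^3$ plus a unit mass at zero. For a tree $\tau$ on $\{1,\dots,n\}$, let $m_\tau^\beta$ be the product of Lebesgue measure in $x_1$ and $\varrho_\beta$ in each edge difference $x_i-x_j$. Any other vertex can replace $x_1$ without changing this measure.

**(C2) Decay.** The field $\xi$ is centered, and its cumulants of all orders are signed measures $\kappa_n$ satisfying

$$|\kappa_n|\le K_n\sum_\tau m^\beta_\tau,\qquad n\ge2.$$

This is the hierarchical form familiar from galaxy clustering [12], imposed only as an upper bound. The constants $K_n$ are arbitrary. The mass at zero accommodates shot noise.

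**(C3) Nondegeneracy.** $V\succeq c_0\,\Gamma\Lambda^{-1}\Gamma^T$.

For an isotropic sky, (C3) holds for every $\Gamma$ and $\Xi$ as soon as $A_\ell\ge c_0/\lambda_\ell$.

In Theorem 1 and its proof, constants depend only on $\beta$, $c_0$, $(K_n)$ and the order of the cumulant. All limits keep $\beta$, $c_0$ and $(K_n)$ fixed, while everything else may vary. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor.

## III. Statistical Methods

### A. The distribution of quadratic statistics

Let $N=\operatorname{rank}V$, choose $W$ with $WVW^T=I_N$, and define the sphered data $Z=WX$. Every centered quadratic form in $X$ can be written as

$$Q_M=Z^TMZ-\operatorname{tr}M$$

with $M$ symmetric. Examples include clean-map spectra with any fixed regularization, dirty-map spectra, and Gaussian likelihood scores. Let $Q_M^G$ denote the same statistic for $Z\sim\mathcal N(0,I_N)$, that is, for a Gaussian sky with the same covariance. Set

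$$\Delta_k(M)=|\operatorname{cum}_k(Q_M)-\operatorname{cum}_k(Q_M^G)|.$$

**Theorem 1.** *Assume (C1)–(C3) with $\beta>2$. There is $\gamma=\gamma(\beta)>0$ for which the following hold for all symmetric $M$ with $|M|=1$ and all $k\ge2$.*

1. *$\Delta_k(M)\le C_k\|M\|_{\rm op}^{\gamma}$.*
2. *$\Delta_k(M)\le C_k\lambda^{-\gamma}$, provided that either (i) $\beta>5/2$, or (ii) the law of $\xi$ is invariant under rotations about the observer and $c_0r_*\le\ell_0$.*
3. *If $\|M\|_{\rm op}\to0$, or if $\lambda\to\infty$ under (i) or (ii), then*
$$\sup_t|\mathbb P(Q_M\le t)-\mathbb P(Q_M^G\le t)|\to0.$$

The condition $\|M\|_{\rm op}\to0$ is exactly the condition for $Q_M^G$ to be asymptotically normal. Statement 2 also covers statistics dominated by a few modes, as produced by an ill-conditioned Fisher matrix. Under (i), it applies with $L$ fixed and $r_*\to\infty$.

**Corollary 1.** *Assume (C1) and (C2) with $\beta>2$. Let $\ell_0=1$ and $\operatorname{Cov}(a)=\operatorname{diag}(A_\ell)$, with $A_\ell\ge c_0/\lambda_\ell$. Put*

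$$\hat A_\ell=\frac1{2\ell+1}\sum_m a_{\ell m}^2,\qquad \epsilon_\ell=\sqrt{\ell+\tfrac12}\,\Bigl(\frac{\hat A_\ell}{A_\ell}-1\Bigr).$$

*Then $\epsilon_\ell\Rightarrow\mathcal N(0,1)$ as $\ell\to\infty$ with $\ell\le L$. As $L\to\infty$, the process $L^{-1/2}\sum_{\ell\le Lt}\epsilon_\ell$ converges weakly to standard Brownian motion on $[0,1]$.*

The agreement of moments does not extend to cubic statistics. Take unit-rate Poisson sources, $B=\mathbf 1_{[L,2L]}$, $\ell_0=1$ and $Z_{\ell m}=a_{\ell m}/\sqrt{A_\ell}$. The third cumulant tensor of $Z$ is a constant times $L^{-3/2}\int Y_iY_jY_k$. By Parseval's identity and the addition theorem, the squares of these integrals sum to order $L^4$. Hence a cubic Hermite polynomial with mean zero and variance one for a Gaussian sky has mean of order $\sqrt L$ for this sky.

### B. Distribution-free testing from one sky

Suppose that $\operatorname{Cov}(a)=\operatorname{diag}(A_\ell)$. The hypothesis concerns the ensemble spectrum:

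$$H_0:\ A_\ell=A_\ell(\theta_0)\quad\text{for all }\ell\text{ and some }\theta_0\in\Theta.$$

Here $\Theta\subset\mathbb R^p$ is a fixed bounded open convex set. Assume that the derivatives of $\log A_\ell(\theta)$ of orders one to three are uniformly bounded. One parameter may be the shot-noise level.

Let $V(\theta)=\Gamma\operatorname{diag}(A_\ell(\theta))\Gamma^T+\Xi$. Fix a reference value $\theta_*$ and a matrix $W_*$ with $W_*V(\theta_*)W_*^T=I_N$. Put $S(\theta)=W_*V(\theta)W_*^T$, and define the residuals and their $N\times p$ sensitivity matrix by

$$e_i(\theta)=\frac{(S^{-1/2}W_*X)_i^2-1}{\sqrt2},\qquad D_{ij}(\theta)=\frac{(S^{-1/2}\,\partial_jS\,S^{-1/2})_{ii}}{\sqrt2}.$$

Let $\mu=D(D^TD)^{-1/2}$ have columns $\mu_j$. Choose orthonormal vectors $\mathbf r_1,\dots,\mathbf r_p\in\mathbb R^N$ such that $\max_i|\sqrt N\,\mathbf r_{j,i}-g_j(i/N)|\to0$ for fixed continuous functions $g_j$.

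The K2 operator is $U=U_p\cdots U_1$, where $U_j$ is the reflection exchanging $\mu_j$ and $\tilde{\mathbf r}_j=U_{j-1}\cdots U_1\mathbf r_j$. It is orthogonal and satisfies $U\mathbf r_j=\mu_j$ for all $j$ [1, 3]. With $\mathbb I_k$ the indicator vector of the first $k$ coordinates, set

$$w_k(\theta)=(I-\mu\mu^T)U\,\mathbb I_k,\qquad v_k(\theta)=N^{-1/2}\,w_k(\theta)^Te(\theta). \tag{3}$$

**Theorem 2.** *In this setting, assume (C1)–(C3) with $\beta>2$ and let $N\to\infty$. Suppose that $A_\ell=A_\ell(\theta_0)(1+h_\ell/\sqrt N)$, with $\theta_0\in\Theta$ fixed and $h_\ell$ uniformly bounded. Suppose also that the smallest singular value of $[N^{-1/2}D(\theta_0),\mathbf r_1,\dots,\mathbf r_p]$ stays bounded away from zero.*

*Then, for every estimator with $\hat\theta-\theta_0=O_P(N^{-1/2})$, the process*

$$v_{\lfloor Nt\rfloor}(\hat\theta)-\mathbb E\,v_{\lfloor Nt\rfloor}(\theta_0),\qquad 0\le t\le1,$$

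*converges weakly to the centered Gaussian process with covariance*

$$\min(s,t)-\sum_{j=1}^p\int_0^sg_j\int_0^tg_j. \tag{4}$$

*The subtracted mean vanishes under $H_0$. Any consistent root of the Gaussian likelihood equations has the required rate, and such a root exists.*

Thus $\max_k|v_k(\hat\theta)|$ and $N^{-1}\sum_kv_k(\hat\theta)^2$ have null limits that depend only on the chosen $g_j$. Since the subtracted mean involves only second moments, their local power is also that of a Gaussian sky. The singular-value condition requires local identifiability, together with reference vectors whose span is separated from that of the $\mu_j$.

### C. Sharpness of the decay condition

**Theorem 3.** *Let $0<\beta\le2$. There are $c,C>0$, depending only on $\beta$, such that for each $\sigma>0$ some homogeneous, isotropic field $\delta$ of smooth sources satisfies (C2) and has the following properties. Take $B=\mathbf 1_{[0,R]}$, $\ell_0=1$ and $L=\lfloor cR\rfloor\ge1$.*

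1. *$A_\ell\ge c/\ell$ for $\ell\le L$.*
2. *For every real $t$, the laws of the skies generated by $\delta$ and $e^t\delta$ are within total variation distance $C|t|L^{\beta/2}/\sigma$. Their spectra are $A_\ell$ and $e^{2t}A_\ell$.*
3. *If $\beta<2$, or if $\beta=2$ and $\sigma$ is large enough, then*
$$T_L=(2N)^{-1/2}\sum_{\ell,m}\bigl(a_{\ell m}^2/A_\ell-1\bigr),\qquad N=L(L+2),$$
*does not converge in law to $\mathcal N(0,1)$ as $R\to\infty$.*

Statement 3 shows that Theorem 1 fails at $\beta=2$. Statement 2 applies to every procedure, quadratic or not. When $\beta<2$, amplitude errors of size $o(L^{-\beta/2})$ can be undetectable even without detector noise, although they may far exceed the Gaussian precision $1/L$.

## IV. Verifying the Conditions for Astrophysical Models

Condition (C2) holds for the following source fields.

*Polynomials of Gaussian fields.* Consider a vector-valued stationary Gaussian field whose covariances are $O((1+r)^{-\beta})$. Its components may include density and tidal fields. By Wick's formula, a cumulant of any local polynomial in this field is a finite sum over connected graphs. Each graph contains a spanning tree, and its remaining edges contribute bounded factors.

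*Lognormal fields.* For jointly Gaussian variables $G_i$,

$$\operatorname{cum}(e^{G_1},\dots,e^{G_n})=\prod_i\mathbb Ee^{G_i}\sum_{\mathcal G}\prod_{ij\in\mathcal G}\bigl(e^{\operatorname{Cov}(G_i,G_j)}-1\bigr), \tag{5}$$

where $\mathcal G$ runs over connected graphs on $\{1,\dots,n\}$. The spanning-tree argument applies again. In both examples, $(1-\Delta)\delta$ satisfies (C2) if the derivatives of the Gaussian covariances up to order four have the same decay.

*Discrete events.* Draw Poisson events with intensity $\nu\rho(x)$, where $\rho\ge0$ has bounded mean and its centered version satisfies (C2). Give the events independent, identically distributed luminosities with all moments, divided by $\nu$. The cumulants of the resulting measure are finite sums of cumulants of $\rho$ placed on diagonals, with coefficients bounded uniformly in $\nu\ge1$. The diagonals correspond to tree edges of length zero, so (C2) holds. For unit luminosities and $\mathbb E\rho=1$, this sampling adds $\nu^{-1}\int B^2r^{-2}dr$ times the identity to $\operatorname{Cov}(a)$. It therefore gives (C3) when $\nu$ is bounded and $|B|$ is bounded below on $[r_*,2r_*]$.

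For smooth sources, (C3) follows from the $1/\ell$ behavior of the astrophysical spectrum [4], which can be made precise as follows.

**Proposition 1.** *Let $\delta$ be homogeneous and isotropic, with finite positive variance and spectral density $P$. Let $B(r)=B_0(r/R)$, where $B_0(0)\ne0$ and $|B_0(u)-B_0(0)|\le Cu$. Then $A_\ell\ge c/\ell$ for $1\le\ell\le cR$, where $c>0$ depends only on $P$ and $B_0$.*

*Proof.* One has $A_\ell=\frac2\pi\int k^2P(k)t_\ell(k)^2dk$, with $t_\ell(k)=\int B(r)j_\ell(kr)\,dr$. Write $t_\ell(k)=B_0(0)I_\ell/k+\tilde t_\ell(k)$, where

$$I_\ell=\int_0^\infty j_\ell=\frac{\sqrt\pi\,\Gamma((\ell+1)/2)}{2\,\Gamma(\ell/2+1)}\asymp\ell^{-1/2}.$$

The Plancherel identity for the Hankel transform gives

$$\frac2\pi\int k^2\,\tilde t_\ell(k)^2dk=\int_0^\infty\frac{(B(r)-B_0(0))^2}{r^2}\,dr\le \frac CR.$$

Replacing $P$ by $\min(P,1)$ and using the triangle inequality yields $\sqrt{A_\ell}\ge c'\ell^{-1/2}-C'R^{-1/2}$. ∎

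## V. Summary and Discussion

Under (C1)–(C3) with $\beta>2$, an ensemble spectrum can be tested from one sky of unknown law. The modes of that sky supply the replication, so no time segments are needed. Shot noise becomes part of the source field and of the fitted spectrum. Within this class of models, both problems left open in [1] are resolved asymptotically. Theorem 3 shows that the exponent cannot be lowered.

The results have limits. The constants are not evaluated, and no numerical accuracy is claimed for current detectors. At $L=8$, the relevant result is statement 2 of Theorem 1, which needs a large foreground radius. Point sources arbitrarily close to the observer produce infinite variance and are excluded. Condition (C3) also generally excludes noise-free multipoles far beyond the depth $R$. At high multipoles, non-Gaussian covariance is known to matter [10].

## Appendix A: The cumulants of the spherical harmonic coefficients

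Let $\mathcal H=\bigoplus_\ell\mathcal H_\ell$ be the Euclidean space of coefficients, and put $b=\Lambda^{1/2}a$. For a tensor $T$ of order at least two, define

$$\|T\|_*=\max|\langle T,F\otimes G\rangle|.$$

The maximum runs over splits of the indices into two nonempty sets, and over unit tensors $F,G$ on those sets. Equivalently, $\|T\|_*$ is the largest operator norm of a matrix obtained by grouping the indices in this way. Write $\kappa_n(b)$ for the $n$th cumulant tensor of $b$.

**Proposition 2.** *Assume (C1) and (C2) with $\beta>2$. There is $\gamma_0=\gamma_0(\beta)\in(0,1]$ such that*

$$\|\kappa_n(b)\|_*\le C_n\lambda^{-\gamma_0},\qquad n\ge4.$$

*The same holds for $n=3$ under hypothesis (i) or (ii) of Theorem 1.*

Two lemmas prepare the proof. Since decreasing $\beta$ preserves (C2), assume $\beta<3$.

**Lemma 1.** *One has $b=\int\phi\,d\xi$, where $\phi_{\ell m}(x)=u_\ell(|x|)Y_{\ell m}(x/|x|)$ and*

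$$|u_\ell(r)|\le C\sqrt{\lambda_\ell}\,(r+\lambda_\ell)^{-2}.$$

*Proof.* In the second case of (C1), $u_\ell=\sqrt{\lambda_\ell}B/r^2$, and $\lambda_\ell\le Cr$ on the support of $B$.

For smooth sources, $\psi*(Br^{-2}Y_{\ell m})=y(r)Y_{\ell m}$ and $u_\ell=\sqrt{\lambda_\ell}\,y$. The function $y$ is $O(1+|\log r|)$ near zero and decays exponentially at infinity. With $\chi=\ell(\ell+1)\ge2$, it solves

$$\mathcal Ly:=-y''-\frac2ry'+\Bigl(1+\frac{\chi}{r^2}\Bigr)y=\frac B{r^2}$$

almost everywhere, with $y'$ locally absolutely continuous. For $w=(r^2+\chi+r_*^2)^{-1}$, differentiation gives

$$\mathcal Lw\ge\frac{(r^2+\chi)w}{r^2}\Bigl(1-\frac{2r^4}{(r^2+\chi)^3}\Bigr)\ge\frac{23}{27}\,\frac{(r^2+\chi)w}{r^2}.$$

Since $(r^2+\chi)w\ge1/2$ for $r\ge r_*$, it follows that $\mathcal L(3w)\ge|B|/r^2$.

For $\eta>0$, each function $z=3w+\eta/r\pm y$ thus satisfies $\mathcal Lz\ge0$, is positive near zero, and vanishes at infinity. The maximum principle gives $z\ge0$. Letting $\eta\to0$ yields $|y|\le3w\le9(r+\lambda_\ell)^{-2}$. ∎

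For a Euclidean space $\mathcal H'$ and $F\in\mathcal H\otimes\mathcal H'$, write $F(x)=\sum_{\ell,m}\phi_{\ell m}(x)F_{\ell m}\in\mathcal H'$. Set

$$\omega(x)=(|x|+\lambda)^{-1/2}\le1.$$

**Lemma 2.** *One has $\int|F(x)|^2dx\le C|F|^2$. Moreover, for every $\alpha>2$ and $j\in\{0,1\}$,*

$$\int|F(y+z)|\,\omega(y+z)^j\,\varrho_\alpha(dz)\le C_\alpha\,\omega(y)^{j+1}|F|. \tag{A1}$$

*Proof.* Normalize $|F|=1$. Orthonormality of the harmonics and Lemma 1 give

$$\int_{|x|=r}|F(x)|^2dS\le C\sum_{\ell,m}\frac{\lambda_\ell|F_{\ell m}|^2}{(r+\lambda_\ell)^2}\le\frac C{r+\lambda}. \tag{A2}$$

Integrating the middle expression over $r$ proves the first claim. By the addition theorem,

$$|F(x)|^2\le|\phi(x)|^2\le C\sum_{\ell\ge\ell_0}(|x|+\lambda_\ell)^{-2}\le C\omega(x)^2.$$

This handles the mass at zero in (A1).

For the remaining part, it suffices to show that

$$\int_{|x-y|\le s}|F(x)|\,\omega(x)^jdx\le Cs^2\omega(y)^{j+1}. \tag{A3}$$

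Indeed, $(1+|z|)^{-\alpha}=\alpha\int_{|z|}^\infty(1+s)^{-\alpha-1}ds$, and $s^2(1+s)^{-\alpha-1}$ is integrable when $\alpha>2$.

If $s\le(|y|+\lambda)/2$, then $\omega\asymp\omega(y)$ on the ball. The ball lies in a shell of width $2s$, so (A2) bounds the integral of $|F|^2$ over it by $Cs\,\omega(y)^2$. Cauchy–Schwarz gives (A3).

Otherwise, the ball lies in $\{|x|\le3s\}$. Cauchy–Schwarz and the first claim then bound the left side of (A3) by $Cs^{(3-j)/2}\le Cs^2\omega(y)^{j+1}$. ∎

*Proof of Proposition 2.* Fix a split $I\sqcup J$ of $\{1,\dots,n\}$ and unit tensors $F,G$. By (C2), $|\langle\kappa_n(b),F\otimes G\rangle|$ is at most $K_n$ times a sum over trees of

$$\int|F(x_I)|\,|G(x_J)|\,dm^\beta_\tau.$$

Here each index $i$ has been contracted with $\phi(x_i)$.

Choose an edge of $\tau$ joining $I$ to $J$. Integrate out all other vertices, one leaf at a time, by applying (A1) with the remaining variables fixed. Each step leaves one more index of $F$ or $G$ uncontracted, inside a Euclidean norm. A leaf carrying the weight $\omega^j$ passes the factor $\omega^{\min(j,1)+1}$ to its neighbor.

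At the end, the two surviving vertices carry a total power of $\omega$ of at least $d=\min(n-2,2)$. The integral is therefore at most

$$C\iint\bigl(\omega(x)^d+\omega(x+z)^d\bigr)f(x)g(x+z)\,dx\,\varrho_\beta(dz),$$

where $f(x)=|F(x)|$ and $g(x)=|G(x)|$ have bounded $L^2$ norms by Lemma 2.

The mass at zero contributes $O(\lambda^{-d/2})$. By the Hölder and Young inequalities, the rest is at most

$$C\|\omega^d\|_{L^q}\,\|(1+|\cdot|)^{-\beta}\|_{L^{q/(q-1)}}\le C\lambda^{3/q-d/2},$$

provided that $3-\beta<3/q<d/2$. Such a $q$ exists when $n\ge4$ and $\beta>2$, and when $n=3$ and $\beta>5/2$.

It remains to treat $n=3$ under (ii). By symmetry of $\kappa_3(b)$, only the split $1|23$ matters. Let $\mathsf d$ be the diameter of $\{x_1,x_2,x_3\}$. Write $\kappa_3=\kappa'+\kappa''$, where $\kappa'$ is the restriction to

$$1+\mathsf d\le\omega(x_1)^{-1/8}.$$

Both parts are rotation invariant.

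On this set all three values $\omega(x_i)$ are comparable, and

$$|\kappa'|\le C\omega(x_1)^{-1/2}\sum_\tau m_\tau^4.$$

Removing one leaf gains a factor $C\omega(x_1)$. Since $\varrho_4$ is a finite measure, $\kappa'$ contributes at most $C\lambda^{-1/4}$.

On the complementary set, some edge of each tree has length at least $\mathsf d/2>0$. Choose $\alpha\in(2,\beta)$ and put $\eta=(\beta-\alpha)/8$. Then

$$|\kappa''|\le C\omega(x_1)^\eta\sum_\tau m_\tau^\alpha.$$

Let $T=\int\phi^{\otimes3}d\kappa''$, and let $F\in\mathcal H_\ell\otimes\mathcal H\otimes\mathcal H$ be a unit tensor. Removing both $x_2$ and $x_3$ by (A1) gives

$$|\langle T,F\rangle|\le C\int|F(x)|\,\omega(x)^{2+\eta}dx\le C\int_0^\infty\frac{r^2|u_\ell(r)|\,dr}{(r+\lambda)^{1+\eta/2}}\le C\sqrt{\lambda_\ell}\,\lambda^{-\eta/2}.$$

Regard $T$ as a map $\mathcal H\to\mathcal H\otimes\mathcal H$. The last display says that the trace of $T^TT$ on $\mathcal H_\ell$ is at most $C\lambda_\ell\lambda^{-\eta}$.

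The symmetric operator $T^TT$ commutes with rotations, and the $\mathcal H_\ell$ are inequivalent irreducible representations. By Schur's lemma, it acts on each $\mathcal H_\ell$ as a scalar. That scalar is at most $C\lambda_\ell\lambda^{-\eta}/(2\ell+1)\le C\lambda^{-\eta}$, because $c_0r_*\le\ell$. This bounds the contribution of $\kappa''$. ∎

## Appendix B: The cumulants of quadratic statistics

The proof of Theorem 1 combines Proposition 2 with a contraction inequality.

**Lemma 3.** *Let $T_1,T_2$ have order at least two. Contracting one index of each through a matrix $M$ produces a tensor $T$ with $\|T\|_*\le\|T_1\|_*\|M\|_{\rm op}\|T_2\|_*$.*

*Proof.* Split the free indices into nonempty sets $I,J$. Both tensors retain a free index. After exchanging $I$ and $J$ if necessary, $T_1$ has a free index in $I$ and $T_2$ has one in $J$.

The map from the $I$ indices to the $J$ indices then factors into three steps. First, $T_1$ maps its $I$ indices to its $J$ indices and the contracted index. Next, $M$ acts on that index. Finally, $T_2$ maps that index and its $I$ indices to its $J$ indices. Each step acts as the identity on all other indices, so the three operator norms multiply to give the bound. ∎

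*Proof of Theorem 1.* Write $Z=Eb+Wn$, with $E=W\Gamma\Lambda^{-1/2}$. Condition (C3) gives $\|E\|_{\rm op}^2\le1/c_0$. Since the noise is Gaussian and independent,

$$\kappa_n(Z)=E^{\otimes n}\kappa_n(b),\qquad n\ge3.$$

Thus Proposition 2 applies to $Z$. Even without (i) or (ii), $\|\kappa_3(Z)\|_*$ is bounded. Indeed, for a unit vector $w$ and a symmetric $M$ with $|M|=1$,

$$\langle\kappa_3(Z),w\otimes M\rangle^2=\operatorname{Cov}(w^TZ,Q_M)^2\le\operatorname{Var}Q_M\le2+\|\kappa_4(Z)\|_*.$$

The Leonov–Shiryaev formula [14] expresses $\operatorname{cum}_k(Q_M)$ as a sum over partitions of the $2k$ copies of $Z$. Each block carries a cumulant tensor. Only partitions whose multigraph is connected occur, where the blocks are the vertices and the $k$ copies of $M$ are the edges.

Singleton blocks contribute zero. Partitions into pairs sum to

$$\operatorname{cum}_k(Q_M^G)=2^{k-1}(k-1)!\operatorname{tr}M^k.$$

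Any other partition has $v\le k-1$ blocks, of sizes $n_1,\dots,n_v$. Contract along a spanning tree using Lemma 3. This leaves one tensor paired with $k-v+1\ge2$ copies of $M$. Splitting one copy from the others bounds the term by

$$\|M\|_{\rm op}^{v-1}\prod_{i=1}^v\|\kappa_{n_i}(Z)\|_*. \tag{B1}$$

*Statement 1.* All factors $\|\kappa_n(Z)\|_*$ are bounded, so terms with $v\ge2$ are $O(\|M\|_{\rm op})$. The remaining term is $\langle\kappa_{2k}(b),\tilde M^{\otimes k}\rangle$, where $\tilde M=E^TME$.

Let $\Pi$ project onto the multipoles $\ell>J$. At most $(J+1)^2$ coordinates are removed, so

$$|\tilde M-\Pi\tilde M\Pi|\le CJ\|M\|_{\rm op}.$$

Replace the copies of $\tilde M$ by $\Pi\tilde M\Pi$ one at a time, and then apply Proposition 2 to $\Pi b$. The term is bounded by $C(J\|M\|_{\rm op}+J^{-\gamma_0})$. Taking $J=\lceil\|M\|_{\rm op}^{-1/2}\rceil$ proves the statement with $\gamma=\gamma_0/2$.

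*Statement 2.* Every term in (B1) contains a block of size at least three. Its factor is $O(\lambda^{-\gamma_0})$ by Proposition 2.

*Statement 3.* Order the eigenvalues of $M$ by decreasing absolute value. Every subsequence has a further subsequence on which each eigenvalue converges, say to $m_i$. Along it, the cumulants of $Q_M^G$, and hence those of $Q_M$, converge to those of

$$\sum_im_i(\zeta_i^2-1)+\Bigl(2-2\sum_im_i^2\Bigr)^{1/2}\zeta_0,$$

where the $\zeta_i$ are independent standard normal variables. This law is continuous and has a finite moment generating function near zero. The method of moments therefore gives uniform convergence of both distribution functions to it. ∎

By scaling, statement 1 also gives, for every symmetric $M$,

$$\mathbb EQ_M^4\le C|M|^4. \tag{B2}$$

*Proof of Corollary 1.* Take $X=a$ and $Z_{\ell m}=a_{\ell m}/\sqrt{A_\ell}$. Then $\epsilon_\ell=Q_{M_\ell}$, where $M_\ell$ is $(4\ell+2)^{-1/2}$ times the projection onto $\mathcal H_\ell$. Its operator norm tends to zero, which proves the first claim.

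The matrices of the normalized partial sums have operator norm at most $L^{-1/2}$. Theorem 1 and the Cramér–Wold device give the finite-dimensional limits. By (B2), an increment over $j$ multipoles has fourth moment at most $C(j/L)^2$, which gives tightness [18, Theorem 12.3]. ∎

## Appendix C: The limit of the transformed residual process

*Proof of Theorem 2.* The bounds on $\log A_\ell(\theta)$ imply that $cI\preceq S(\theta)\preceq CI$ and that its first three derivatives are bounded in operator norm. The same holds for

$$S^{-1/2}=\frac1\pi\int_0^\infty(S+tI)^{-1}t^{-1/2}dt.$$

Let $S_0$ be the true covariance of $W_*X$. Put $Z=S_0^{-1/2}W_*X$ and $G(\theta)=S(\theta)^{-1/2}S_0^{1/2}$. Then $\|G(\theta_0)-I\|_{\rm op}=O(N^{-1/2})$, and

$$v_k(\theta)=\frac{Z^TG^T\operatorname{diag}(w_k)GZ-\sum_iw_{k,i}}{\sqrt{2N}}. \tag{C.1}$$

*The weights.* The entries of $D$ and their first two derivatives are bounded. Hence the singular-value assumption persists on a fixed neighborhood of $\theta_0$.

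The vector $\mu_j-\tilde{\mathbf r}_j$ is a combination of the $\mu_i$ and $\mathbf r_i$ in which $\mu_j$ has coefficient one. Its length is therefore bounded below. It follows that $w_k-\mathbb I_k$ is a combination of the columns of $D$ and the vectors $\sqrt N\mathbf r_j$, whose coefficients are bounded together with their first two derivatives. The entries of $w_k$ and their first two derivatives are thus bounded uniformly in $k$.

*The effect of estimation.* Differentiating $S^{-1/2}SS^{-1/2}=I$ shows that, at $\theta_0$,

$$\mathbb Ee_i=O(N^{-1/2}),\qquad \mathbb E\,\partial_je_i=-D_{ij}+O(N^{-1/2}).$$

Since $w_k^TD=0$, this gives $\mathbb E\,\partial_jv_k(\theta_0)=O(1)$.

By (C.1), the centered derivative is a statistic $Q_M$ with $|M|\le C$. Eq. (B2) and a union bound yield

$$\max_k|\partial_jv_k(\theta_0)|=O_P(N^{1/4}).$$

The second derivatives are uniformly at most $C(N+|Z|^2)/\sqrt N=O_P(\sqrt N)$ near $\theta_0$. Taylor's formula now gives

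$$\max_k|v_k(\hat\theta)-v_k(\theta_0)|=O_P(N^{-1/4}).$$

*The limit at $\theta_0$.* By (C.1), $v_k(\theta_0)-\mathbb Ev_k(\theta_0)=Q_{M_k}$ with $\|M_k\|_{\rm op}=O(N^{-1/2})$. Because $U\mathbf r_j=\mu_j$,

$$2\operatorname{tr}(M_kM_{k'})=\frac{w_k^Tw_{k'}}N+o(1)=\frac1N\,\mathbb I_k^T\Bigl(I-\sum_j\mathbf r_j\mathbf r_j^T\Bigr)\mathbb I_{k'}+o(1).$$

Theorem 1 gives Gaussian finite-dimensional limits with covariance (4). Since $|M_k-M_{k'}|^2\le C|k-k'|/N$, Eq. (B2) gives tightness. Under $H_0$, $G(\theta_0)=I$ and the mean vanishes.

*The estimator.* The Gaussian likelihood equations are the stationarity conditions for $\log\det S(\theta)+|G(\theta)Z|^2$. By (B2), its gradient at $\theta_0$ is $O_P(\sqrt N)$, and its Hessian there has entries

$$\operatorname{tr}(S^{-1}\partial_iS\,S^{-1}\partial_jS)+O_P(\sqrt N).$$

The leading matrix dominates $2D^TD\succeq cNI$. The third derivatives are uniformly at most $C(N+|Z|^2)$, and $|Z|^2/N\to1$ in probability.

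Thus, with probability tending to one, the Hessian dominates $c'NI$ on a fixed small ball about $\theta_0$, and that ball contains exactly one root. Its distance from $\theta_0$ is $O_P(N^{-1/2})$. ∎

## Appendix D: Source fields at and below the threshold

The construction lets long-wavelength modes modulate small-scale power. This is the mechanism known in cosmology as super-sample covariance [17].

*Proof of Theorem 3.* Let $G$ and $s$ be independent, centered, stationary Gaussian fields. Give $G$ the covariance $c_G(x)=e^{-|x|^2}$, and give $s$ the spectral density

$$\sigma^2|k|^{\beta-3}(1+|k|^2)^{-4}.$$

The covariance $c_s$ is a multiple of $|x|^{-\beta}$ convolved with a $C^4$ kernel that decays exponentially together with its derivatives. Hence $c_s$ and its derivatives up to order four are $O((1+|x|)^{-\beta})$. Put $\delta=e^sG$.

Conditioning on $s$ shows that the odd cumulants of $\delta$ vanish. An even cumulant is a sum over pairings. Each term is the product of $c_G(x_i-x_j)$ over the pairs, multiplied by the joint cumulant of the variables $e^{s(x_i)+s(x_j)}$.

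Expand that cumulant by Eq. (5), and apply $1-\Delta$ in each variable. Each covariance receives at most four derivatives. Every resulting term is bounded by a finite sum of products of $(1+|x_i-x_j|)^{-\beta}$ over connected graphs. Passing to spanning trees proves (C2) for $\xi=(1-\Delta)\delta$.

*Statement 1.* The covariance of $\delta$ is $e^{c_s(0)+c_s}c_G$. The function $e^{c_s(0)+c_s}-1$ is positive definite, so the angular spectrum of $\delta$ dominates that of $G$. Proposition 1 applied to $G$ gives the claim, with $c\le1$ independent of $\sigma$.

*Statement 2.* Choose $f\in C_c^\infty(\mathbb R^3)$ equal to one on the unit ball. Shifting $s$ by $tf(x/R)$ multiplies $\delta$ by $e^t$ throughout the observed region. The squared Cameron–Martin norm of this shift is a constant times

$$\frac{t^2}{\sigma^2}\int R^6|\hat f(Rk)|^2|k|^{3-\beta}(1+|k|^2)^4\,dk\le\frac{Ct^2R^\beta}{\sigma^2}.$$

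The total variation distance between a Gaussian measure and its shift is at most half the Cameron–Martin norm. It cannot increase on passing to the sky. Since $R\asymp L$, the claim follows.

*Statement 3.* Suppose that $T_L\Rightarrow\mathcal N(0,1)$, and take $t=N^{-1/2}$. Evaluating the same statistic on the sky of $e^t\delta$ gives

$$e^{2t}T_L+(e^{2t}-1)\sqrt{N/2}\ \Rightarrow\ \mathcal N(\sqrt2,1).$$

The total variation distance between the two skies then has lower limit at least $2\Phi(1/\sqrt2)-1>1/2$. Statement 2 bounds it by $CL^{\beta/2-1}/\sigma$. This is a contradiction if $\beta<2$, or if $\beta=2$ and $\sigma\ge2C$. ∎

## References

[1] X. Zhang, E. Floden, H. Zhao, S. Algeri, G. Jones, V. Mandic, and J. Miller, On validating angular power spectral models for the stochastic gravitational-wave background without distributional assumptions, arXiv:2504.16959.

[2] S. Algeri et al., Testing models for angular power spectra: A distribution-free approach, arXiv:2504.16079.

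[3] E. V. Khmaladze, Distribution-free testing in linear and parametric regression, *Ann. Inst. Stat. Math.* **73**, 1063 (2021).

[4] G. Cusin, I. Dvorkin, C. Pitrou, and J.-P. Uzan, Properties of the stochastic astrophysical gravitational wave background: astrophysical sources dependencies, *Phys. Rev. D* **100**, 063004 (2019).

[5] A. C. Jenkins, J. D. Romano, and M. Sakellariadou, Estimating the angular power spectrum of the gravitational-wave background in the presence of shot noise, *Phys. Rev. D* **100**, 083501 (2019).

[6] E. Floden, A. Granados, and V. Mandic, Parameter estimation of the gravitational-wave angular power spectrum in the dirty-map space, arXiv:2604.17610.

[7] P. Baldi and D. Marinucci, Some characterizations of the spherical harmonics coefficients for isotropic random fields, *Statist. Probab. Lett.* **77**, 490 (2007).

[8] D. Marinucci and G. Peccati, Ergodicity and Gaussianity for spherical random fields, arXiv:0911.2502.

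[9] G. Greco and D. Marinucci, Sparsity for isotropic spherical random fields, arXiv:2601.21535; L. Beghin, N. Leonenko, and D. Marinucci, Grey random fields on the sphere, arXiv:2610.11806.

[10] R. Scoccimarro, M. Zaldarriaga, and L. Hui, Power spectrum correlations induced by non-linear clustering, arXiv:astro-ph/9901099.

[11] A. Hall and A. Taylor, The non-Gaussian likelihood of weak lensing power spectra, arXiv:2202.04095.

[12] J. N. Fry and P. J. E. Peebles, *Astrophys. J.* **221**, 19 (1978).

[13] D. R. Brillinger, *Time Series: Data Analysis and Theory* (Holt, Rinehart and Winston, 1975).

[14] V. P. Leonov and A. N. Shiryaev, On a method of calculation of semi-invariants, *Theory Probab. Appl.* **4**, 319 (1959).

[15] J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* **262**, 2272 (2012).

[16] V. I. Rotar', Limit theorems for polylinear forms, *J. Multivariate Anal.* **9**, 511 (1979).

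[17] M. Takada and W. Hu, Power spectrum super-sample covariance, *Phys. Rev. D* **87**, 123504 (2013).

[18] P. Billingsley, *Convergence of Probability Measures* (Wiley, 1968).
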